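# The optimal size of navigable graphs for kernels in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Tepper and Willke (2025) asserts that their Support Vector Graph is navigable for metric and non-metric kernels. It does not bound the number of edges, and it does not ensure that greedy search finds the best match. For general similarities, the best known size bound is $O(n^{3/2})$ on $n$ vectors, which is optimal when the dimension is unrestricted. We improve this exponent in every fixed dimension $d\ge2$. For any kernel defined by a polynomial or continuous semialgebraic similarity, and any dataset without ties, a graph computed from the kernel matrix alone has $O(n^{3/2-1/(4d-2)})$ edges. On this graph, greedy search finds the exact best match of every indexed vector from every entry point. A matching lower bound holds for every $d\ge2$, with no logarithmic gap. For inner products with $d\ge4$, the upper bound holds with $\lfloor d/2\rfloor$ in place of $d$, and the worst-case size in $\mathbb R^5$ is $\Theta(n^{4/3})$. We also determine how many local maxima must remain under a polynomial cap on the out-degree.

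## 1 Introduction

A vector search system stores a collection of embeddings and returns those most similar to a query. Many such systems use a graph index, such as HNSW (Malkov and Yashunin, 2020) or DiskANN (Subramanya et al., 2019). The search walks along edges toward vectors of increasing similarity. The graph therefore needs enough edges to keep the walk from stalling, and few enough to be stored.

For the Euclidean distance in $\mathbb R^d$, out-degree $2^{O(d)}$ suffices (Arya and Mount, 1993). The packing argument behind this bound is unavailable for non-metric similarities. Tepper and Willke (2025) approached them through kernels $K=h(\operatorname{sim})$, with the main example
$$K(x,y)=\exp\big(\operatorname{sim}(x,y)/\sigma^2\big).\tag{1}$$
Their Support Vector Graph (SVG) comes with a theorem on the existence of monotonic paths, but it can be the complete graph. A separate line of work shows that $O(n^{3/2})$ edges suffice for any distance function without ties (Diwan et al., 2024; Conway et al., 2025). To our knowledge, no smaller exponent was known for polynomial similarities in the plane, or for the inner product in $\mathbb R^5$.

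In this work, we find the correct exponent for kernels in fixed dimension. Let
$$\eta(a)=\frac{3a-2}{2a-1}=\frac32-\frac1{4a-2},$$
so that $\eta(2)=4/3$, $\eta(3)=7/5$ and $\eta(4)=10/7$. Our contributions are as follows, with proofs deferred to the appendix.

- We strengthen the SVG navigability theorem to an exact search guarantee with a size bound. The graph has $O(n^{\eta(d)})$ edges for algebraic kernels and $O(n^{\eta(\lfloor d/2\rfloor)})$ edges for inner products (Section 3).
- We show that no graph index can improve the first bound in any dimension $d\ge2$, even for a positive semidefinite (PSD), entry-wise positive kernel. For inner products we obtain a tight bound at $d=5$, and lower bounds whose exponent tends to $3/2$ as $d$ grows (Section 4).
- We give matching bounds on the number of local maxima left by a cap on the out-degree (Section 5).

The graph we analyze is the greedy set cover graph of Khanna et al. (2025) and Conway et al. (2025). Its correctness is immediate, and the new content lies in the size bounds. The paper is entirely theoretical.

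**Notation.** The dataset is $x_1,\dots,x_n\in\mathbb R^d$, and $[n]=\{1,\dots,n\}$. Graphs are directed, and $\mathcal N_i$ is the set of out-neighbors of node $i$. We write $j\succ_k i$ when $K(x_j,x_k)>K(x_i,x_k)$. A *best match* for $k$ is a node $j$ maximizing $K(x_j,x_k)$. When it is unique, we call it the *target* $t_k$. The function $h$ is always continuous and strictly increasing. Implicit constants may depend on the dimension and on other fixed parameters, but never on $n$ or the dataset.

## 2 Graph indices for vector search with general kernels

Given a query $x_k$ and an entry point, *greedy search* moves to the out-neighbor most similar to $x_k$ for as long as this strictly increases the similarity. As usual in the study of navigability, the queries are the indexed vectors. For a non-metric similarity, $t_k$ may differ from $k$.

**Definition 1** (Tepper and Willke, 2025). Assume that best matches are unique. A graph is a *generalized monotonic search network* if, for all $s,k\in[n]$, it has a path from $s$ to $t_k$ along which the similarity to $x_{t_k}$ strictly increases.

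The SVG links node $i$ to the support of the minimizer of
$$\frac12\sum_{j,l}s_js_lK(x_j,x_l)-\sum_js_jK(x_i,x_j)\quad\text{s.t.}\quad s\ge0,\ \ s_i=0,\ \ \|s\|_2^2\le1/n.\tag{2}$$
The main theorem of Tepper and Willke states that the SVG satisfies Definition 1 for entry-wise positive kernels. They show that greedy search reaches $t_k$ when $t_k=k$, and under an additional mutual dominance assumption. Earlier, Morozov and Babenko (2018) obtained exact search for inner products from a Delaunay graph, which can have quadratic size for $d\ge4$.

For arbitrary distance functions, Diwan et al. (2024) built navigable graphs with $O(n^{3/2}\sqrt{\log n})$ edges. Conway et al. (2025) removed the logarithm. Waizer and Danieli (2026) proved a matching $\Omega(n^{3/2})$ bound, using Euclidean datasets in dimension $O(\sqrt n\log n)$. The hard instances in these works have dimension growing with $n$. Other recent work approximates the sparsest navigable graph of a given dataset (Khanna et al., 2025; Chen and Zhang, 2026), or changes the search rule (Conroy et al., 2026).

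### 2.1 From monotonic paths to traps

Three examples show what a stronger theorem must address.

**Proposition 1.** *Consider the kernel (1).*

1. *For the inner product, some dataset in $\mathbb R^2$ admits no generalized monotonic search network.*
2. *For the inner product and $\sigma=1$, some dataset in $\mathbb R^2$ admits such a network, yet greedy search on its SVG misses a target.*
3. *For every similarity and dataset, the SVG is the complete graph once $\sigma$ is large enough.*

By the first item, the SVG theorem must be read with the proviso that every target is its own best match. No proviso is needed if progress is measured toward the query, as in the occlusion covers that Tepper and Willke also consider.

**Definition 2** (Trap). A pair $(i,k)$ is a *trap* if $i$ is not a best match for $k$ and no $j\in\mathcal N_i$ satisfies $j\succ_k i$.

**Lemma 2.** *Greedy search returns a best match for every query $x_k$ and every entry point if and only if the graph is trap-free. If the dataset admits a generalized monotonic search network, every trap-free graph is one. If $t_k=k$ for all $k$, the two notions coincide.*

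Our question is thus how few edges a trap-free graph can have.

## 3 The cover graph

Removing the traps at one node is a set cover problem, which can be solved greedily.

**Definition 3** (Cover graph; Khanna et al., 2025; Conway et al., 2025). For each node $i$, start with $\mathcal N_i=\emptyset$ and $U_i=\{k: i\text{ is not a best match for }k\}$. While $U_i\neq\emptyset$, perform the following round:

1. Choose $j$ maximizing $|\{k\in U_i:j\succ_k i\}|$.
2. Add $j$ to $\mathcal N_i$, and delete from $U_i$ every $k$ with $j\succ_k i$.

We write $u_i(M)$ for the size of $U_i$ after $M$ rounds, with $u_i(M)=0$ after termination.

A dataset is *tie-free* if $K(x_i,x_k)\ne K(x_j,x_k)$ for all $k$ and all $i\ne j$. Conway et al. make the same assumption, and subquadratic bounds fail without it. To see this, take the inner product on $n/2$ distinct vectors $(\cos\varphi_j,\sin\varphi_j,1,0)$ and $n/2$ vectors $(0,0,2-\varepsilon,j)$. For small $\varepsilon>0$, a trap-free graph must link every vector of the second kind to every vector of the first.

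**Definition 4** (Algebraic kernel). A kernel is *algebraic of degree $\kappa$* if, for every $k$:

- the function $K(\cdot,x_k)$ is continuous at the data points;
- for every $\theta$, the boundary of $\{x\in\mathbb R^d:K(x,x_k)>\theta\}$ lies in the zero set of a nonzero polynomial of degree at most $\kappa$.

This covers $K=h(\operatorname{sim})$ for every fixed semialgebraic similarity that is continuous at the data. Indeed, the boundary lies in the zero set of the product of those defining polynomials that do not vanish identically in $x$. Examples are polynomial similarities, the cosine similarity on nonzero vectors, and negated Euclidean or Manhattan distances. We do not require symmetry, positivity or the PSD property.

### 3.1 Navigability with few edges

The analysis uses geometry only through the following property. For $Y\subseteq[n]$, the *top-$s$ set* of $k$ consists of the $s$ nodes of $Y$ most similar to $x_k$.

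**Definition 5** (Partition property). Let $a\ge2$ and $A\ge1$. A tie-free dataset has the *$(a,A)$-partition property* if the following holds for every $Y\subseteq[n]$ of size $m$ and every integer $1\le s\le m$. The set $Y$ can be partitioned into at most $Am/s$ parts of size at most $2s$, so that each top-$s$ set meets at most $A(m/s)^{1-1/a}$ parts.

**Lemma 3.** *Tie-free datasets have the partition property with $a=d$ for algebraic kernels in dimension $d\ge2$. They have it with $a=\lfloor d/2\rfloor$ for $K(x,y)=h(x^\top y)$ in dimension $d\ge4$. The constant $A$ depends only on $d$ and $\kappa$.*

Lemma 3 follows from classical partition theorems, recalled in Appendix A. We use it to build auxiliary graphs with few local maxima. A node is a *local maximum for $k$* if none of its out-neighbors is more similar to $x_k$.

Two known devices enter the construction. A clique contains at most one local maximum (Conway et al., 2025), and edges to random nodes eliminate local maxima of low similarity (Diwan et al., 2024). Either device alone leaves about $n/M$ local maxima at out-degree $M$. We arrange them along a recursive partition. At each level, the random edges confine the local maxima to the few parts that meet a top set, and these savings multiply across levels.

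**Lemma 4.** *Assume the $(a,A)$-partition property. For all integers $\ell\ge0$ and $R\ge1$, and every $Y\subseteq[n]$ of size $m\ge1$, there is a random graph on $Y$ with out-degrees at most $(\ell+1)R^2$ whose expected number of local maxima, for each $k\in[n]$, is at most*
$$(10A)^\ell\Big(1+(m/R^2)^{1-1/a}+mR^{-2-\ell/a}\Big).$$

The usual set cover guarantee would lose a factor $\log n$ in passing from these graphs to the cover graph. We avoid the loss by comparing the greedy rounds with a new auxiliary graph at each scale of the degree.

**Lemma 5.** *Assume the $(a,A)$-partition property and fix $p\ge1$. There is $C=C(a,A,p)$ such that, for every $Y\subseteq[n]$ of size $m$ and every integer $M\ge1$,*
$$\sum_{i\in Y}u_i(M)\le Cn\Big(1+(m/M)^{1-1/a}+m/M^p\Big).$$

Every round deletes at least one query, so $|\mathcal N_i|\le M+u_i(M)$. Optimizing $M$ gives our main result.

**Theorem 6.** *Let $G$ be the cover graph of $n$ vectors in $\mathbb R^d$.*

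1. *For every kernel, greedy search on $G$ returns a best match for every query $x_k$ from every entry point. Moreover, $G$ is a generalized monotonic search network whenever the dataset admits one.*
2. *If the dataset is tie-free, the number of edges of $G$ is*
$$\begin{cases}O(n^{3/2})&\text{for every kernel,}\\ O(n^{\eta(d)})&\text{for algebraic kernels of fixed degree, } d\ge2,\\ O(n^{\eta(\lfloor d/2\rfloor)})&\text{for }K(x,y)=h(x^\top y),\ d\ge4.\end{cases}$$
3. *In the last two cases, with $a=d$ and $a=\lfloor d/2\rfloor$ respectively, any $m$ nodes have total out-degree $O\big(n+n^{a/(2a-1)}m^{(2a-2)/(2a-1)}\big)$.*

The first bound in item 2 recovers the order obtained by Conway et al. The other two improve on it by a power of $n$. They are of interest for non-metric kernels, since linear size is already attainable for the Euclidean distance in fixed dimension.

### 3.2 Computing the cover graph

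Each node solves a set cover instance of total size $O(n^2)$. The graph is therefore computed deterministically from the kernel matrix in $O(n^3)$ time (Khanna et al., 2025), which is also the cost stated for the SVG. The partitions appear only in the analysis. The construction does not use the coordinates, $d$ or $\kappa$, and its output does not depend on $\sigma$.

## 4 Comparing the cover graph to other graph indices

We now bound the size of an arbitrary trap-free graph from below. Fix an integer $b\ge2$ and consider the kernel (1) in three settings:

- **(S1)** $d=b$ and $\operatorname{sim}(x,y)=-\|x-y\|_2^2\,(1-x^\top y)^2$.
- **(S2)** $d=b$ and $\operatorname{sim}(x,y)=3(x^\top y)^2+2(x^\top y)^3$.
- **(S3)** $d\ge b(b+3)/2$ and $\operatorname{sim}(x,y)=x^\top y$.

All three kernels are algebraic and entry-wise positive. Those in (S2) and (S3) are PSD, because sums, products and exponentials preserve that property. In (S1), every tie-free dataset has $t_k=k$, so the lower bound also applies to Definition 1 as stated.

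**Theorem 7.** *In each setting there is $c=c(b)>0$ with the following property. For all integers $n$ and $M$ with $1\le M\le c\,n^{\eta(b)-1}$, there is a tie-free dataset of $n$ vectors on which every graph with at most $nM$ edges has at least $c\,n(n/M)^{1-1/b}$ traps.*

The proof exhibits many top sets with small overlaps. This counting principle is due to Diwan et al. (2024), and Waizer and Danieli (2026) related it to the Zarankiewicz problem. We realize it in constant dimension through the lattice vectors in general position of Bárány et al. (2001), which Brass and Knauer (2003) applied to point–hyperplane incidences. Taking the largest admissible $M$ and combining with Theorem 6 gives the following.

**Corollary 8.** *Fix $d\ge2$ and $\kappa\ge4$. Over algebraic kernels of degree $\kappa$ and tie-free datasets in $\mathbb R^d$, the worst-case size of a sparsest trap-free graph is $\Theta(n^{3/2-1/(4d-2)})$. The same holds for generalized monotonic search networks, over datasets that admit one. For the inner product in $\mathbb R^5$, the worst-case size of a sparsest trap-free graph is $\Theta(n^{4/3})$.*

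For inner products in large dimension, (S3) gives the exponent $3/2-O(d^{-1/2})$. Multilinear polynomials do better, because their squares span a comparatively small space.

**Theorem 9.** *Fix an integer $\nu\ge1$ and $d\ge3^\nu+2^\nu$. For all large $n$, there is a tie-free dataset in $\mathbb R^d$ on which every trap-free graph for the inner product has $\Omega(n^{\eta(2^\nu)}/\log^{2\nu}n)$ edges.*

The worst-case exponent for inner products thus lies between $3/2-O(d^{-\log_32})$ and $3/2-\Omega(1/d)$, where $\log_32\approx0.63$.

## 5 Cover graphs with bounded out-degree

Tepper and Willke cap the out-degree by adding an $\ell_0$ constraint to (2). Their navigability theorem carries over when that constraint is inactive. For the cover graph, we impose a cap $M$ by stopping each node after $M$ rounds. The resulting graph $G_M$ has exactly $\sum_iu_i(M)$ traps, so Lemma 5 with $p=1/\delta$ and Theorem 7 give the following.

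**Corollary 10.** *Fix $0<\delta<1$, and take the dataset, the kernel and $a$ as in Lemma 3. For $n^\delta\le M\le n$, the graph $G_M$ has $O\big(n(n/M)^{1-1/a}\big)$ traps. For algebraic kernels, and for the inner product in $\mathbb R^5$, this is optimal in the worst case whenever $M\le c\,n^{\eta(a)-1}$, even among graphs of average out-degree $M$.*

For comparison, Avi and Musco (2026) obtain $O(n/M)$ traps at each node with average out-degree $M$. This is optimal in unrestricted dimension for $M$ up to order $\sqrt n$ (Waizer and Danieli, 2026). Corollary 10 reduces the total by a factor of order $(n/M)^{1/a}$, although it does not bound the traps at each individual node.

## 6 Conclusions and future work

Exact greedy search under algebraic kernels in $\mathbb R^d$ requires $\Theta(n^{3/2-1/(4d-2)})$ edges in the worst case. One parameter-free construction attains this size in every dimension.

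Our bounds for the inner product match only at $d=5$. The constants grow with $d$, so the results are asymptotic in $n$ and do not predict savings at the dimensions of current embeddings. We have also not bounded the number of greedy steps or the accuracy on unseen queries. It would be interesting to know whether the optimal size is compatible with a constant number of steps.

## A A primer on geometric partitions

For a nonzero polynomial $f$ on $\mathbb R^d$, let $Z(f)$ be its zero set. The *cells* of $f$ are the connected components of $\mathbb R^d\setminus Z(f)$. We use three published results.

**(F1) Polynomial partitions** (Guth and Katz, 2015). For every finite $W\subset\mathbb R^d$ and real $\rho\ge1$, there is a nonzero polynomial of degree $O_d(\rho^{1/d})$ each of whose cells contains at most $|W|/\rho$ points of $W$.

**(F2) Cell counts.** A nonzero polynomial of degree at most $\Delta$, where $\Delta\ge1$, has $O_d(\Delta^d)$ cells (Warren, 1968). The zero set of a nonzero polynomial of degree at most $\kappa$ meets $O_{d,\kappa}(\Delta^{d-1})$ of them (Barone and Basu, 2012; Solymosi and Tao, 2012).

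**(F3) Shallow partitions** (Matoušek, 1992). Let $d\ge4$, and let $1<s<m$ be integers. Any $m$ points in $\mathbb R^d$ can be partitioned into parts of size between $s$ and $2s$, each enclosed in a simplex, with the following property. Every hyperplane with at most $s$ of the points in one of its open halfspaces crosses $O_d((m/s)^{1-1/\lfloor d/2\rfloor})$ of the simplices.

## B Proofs

### Proof of Proposition 1

(1) Take $x_1=(3,0)$, $x_2=(4,4)$ and $x_3=(1,-1)$. Their inner products with $x_3$ are $3,0,2$, so $t_3=1$. However, $x_2^\top x_1=12>9=x_1^\top x_1$. The similarity to $x_1$ therefore cannot increase along any path from node 2 to node 1.

(2) Take $x_1=(0,1)$, $x_2=(-3,2)$ and $x_3=(3,3)$. Then $t_1=t_3=3$ and $t_2=2$, so the complete graph satisfies Definition 1. For $i=2$, the gradient of (2) at $(s_1,s_3)=(1/\sqrt3,0)$ is
$$\big(e/\sqrt3-e^2,\ \ e^3/\sqrt3-e^{-3}\big).$$
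Its first entry is negative and its second is positive. Every feasible point has $s_1\le1/\sqrt3$ and $s_3\ge0$, so by convexity this point is the unique minimizer. Hence $\mathcal N_2=\{1\}$. Since $x_1^\top x_1<x_2^\top x_1$, the search for $x_1$ from node 2 stops at once.

(3) As $\sigma\to\infty$, the objective converges to $\frac12(1-\sum_js_j)^2-\frac12$, uniformly on the compact feasible set. By Cauchy–Schwarz, $\sum_js_j\le\sqrt{(n-1)/n}<1$, and the first inequality is tight only when $s_j=1/\sqrt{n(n-1)}$ for all $j\ne i$. This point is the unique minimizer of the limit, so the minimizers of (2) converge to it. Their entries $s_j$, $j\neq i$, are thus eventually positive. ∎

### Proof of Lemma 2

Greedy search terminates, and it stops at $i$ only if $i$ is a best match or $(i,k)$ is a trap. Conversely, if $(i,k)$ is a trap, the search from $i$ fails. This proves the first claim.

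Suppose that some graph satisfies Definition 1, and let $t=t_k$. Its paths show that $t\succ_t s$ for every $s\ne t$. On a trap-free graph, greedy search with query $x_t$ therefore ends at $t$, and it traces the required path.

Finally, suppose that $t_k=k$ for all $k$. The complete graph satisfies Definition 1, hence so does every trap-free graph. Conversely, the first edge of a monotonic path from $i\neq k$ to $k$ shows that $(i,k)$ is not a trap. ∎

### Proof of Lemma 3

Keep the functions $K(\cdot,x_k)$ fixed. Represent the nodes by nearby points whose coordinates are jointly algebraically independent over $\mathbb Q$. By continuity and the absence of ties, this can be done without changing any order $\succ_k$. Agarwal et al. (2013) use general position for the same purpose in range searching.

*Algebraic kernels.* Put $\beta=1-1/d$. A nonzero polynomial of degree at most $\Delta$ vanishes on fewer than $\binom{\Delta+d}{d}$ of the points. Indeed, the interpolation determinant of that many points is a nonzero integer polynomial in their coordinates, so it does not vanish.

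Together with (F1) and (F2), this gives an integer $B=B(d,\kappa)\ge1$ with the following property. For every $W\subseteq Y$ and $\rho\ge1$, there is a polynomial $f$ such that:

- $f$ has at most $B\rho$ cells, each containing at most $|W|/\rho$ points of $W$;
- at most $B\rho$ points of $W$ lie on $Z(f)$;
- the zero set of any nonzero polynomial of degree at most $\kappa$ meets at most $B\rho^\beta$ cells.

Start with $W=Y$. While $|W|\ge4Bs$, apply this with $\rho=|W|/(4Bs)$. From each cell, remove as many disjoint parts of exactly $s$ points as possible. Each cell yields at most $4B$ parts. At most $B\rho s+B\rho\le|W|/2$ points remain, and they form the next $W$. When $|W|<4Bs$, split $W$ into at most $4B$ parts of size at most $s$, all but at most one of size exactly $s$. There are $\lceil m/s\rceil\le2m/s$ parts in total.

A top-$s$ set $T$ equals $Y\cap V$ for some $V=\{x:K(x,x_k)>\theta\}$. Consider a part removed from a cell, and suppose that it meets $T$ and differs from $T$. Since it has $s$ points, it also has a point outside $V$. Its cell is connected, so the cell meets the boundary of $V$. The number of parts meeting $T$ is therefore at most
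$$1+4B+\sum_{j\ge0}4B^2\,(2^{-j}m/s)^\beta=O\big((m/s)^\beta\big).$$

*Inner products.* For $s=1$ use singletons, and for $s=m$ use one part. Otherwise apply (F3). A top-$s$ set $T$ is strictly separated from the rest of $Y$ by a hyperplane. A part that meets $T$ and differs from it has at least $s$ points, so it has points on both sides. Its simplex is then crossed, and (F3) bounds the number of such parts. ∎

### Proof of Lemma 4

Put $\beta=1-1/a$. We use induction on $\ell$. For $\ell=0$, split $Y$ into $\lceil m/R^2\rceil$ cliques of size at most $R^2$. As there are no ties, each clique has exactly one local maximum, for a total of at most $1+m/R^2$.

Let $\ell\ge1$. If $m\le R^2$, a single clique suffices. Otherwise, apply the partition property with $s=\max\{R^2,\lceil m/R\rceil\}\le m$. On each part, place the random graph for $\ell-1$. Independently, draw $R^2$ *hubs* uniformly from $Y$ with replacement, and link every node to every hub other than itself. The out-degrees are at most $(\ell+1)R^2$.

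Fix $k$, and let $T$ be its top-$s$ set. Every local maximum of the whole graph is a local maximum within its part. If some hub lies in $T$, all local maxima lie in $T$. Since $s/m\ge1/R$, the hubs miss $T$ with probability at most $e^{-R}$.

Call a part *active* if it meets $T$ or if the hubs miss $T$. Only active parts contain local maxima. Using $1\le m/s\le R$, the expected number of active parts is at most
$$A(m/s)^\beta+e^{-R}Am/s\le2A(m/s)^\beta.$$
Activity depends only on the hubs. By independence and induction, the expected number of local maxima is at most
$$2A(10A)^{\ell-1}\,(m/s)^\beta\Big(1+(2s/R^2)^\beta+2sR^{-2-(\ell-1)/a}\Big).$$

Multiply the bracket by $(m/s)^\beta$. As $s\ge R^2$, its first two terms contribute at most $3(m/R^2)^\beta$. If $s=R^2$, the third contributes at most $2(m/R^2)^\beta$. Otherwise $s\le2m/R$, and it contributes
$$2m(s/m)^{1/a}R^{-2-(\ell-1)/a}\le4mR^{-2-\ell/a}.$$
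In both cases the product is at most $5\big((m/R^2)^\beta+mR^{-2-\ell/a}\big)$, which completes the induction. ∎

### Proof of Lemma 5

We begin with the standard estimate for greedy covering. Suppose that some choice of at most $g$ out-neighbors leaves $\lambda_i$ traps at node $i$. Whenever $u_i(M)>\lambda_i$, one of these neighbors covers at least $(u_i(M)-\lambda_i)/g$ of the remaining queries. The next greedy round covers at least as many. Hence, for every integer $q\ge1$,
$$u_i(M+qg)\le\lambda_i+e^{-q}u_i(M).\tag{3}$$

Set $\ell=\lceil2ap\rceil$ and $q=\ell+3$, and define
$$S(M)=\sum_{i\in Y}u_i(M),\qquad\Phi(R)=n(10A)^\ell\Big(1+(m/R^2)^{1-1/a}+mR^{-2-\ell/a}\Big).$$
Sum the bound of Lemma 4 over $k$. Some outcome of the random graph has at most $\Phi(R)$ pairs $(i,k)$ in which $i\in Y$ is a local maximum for $k$. Every trap at a node of $Y$ is such a pair. Summing (3) over $Y$ therefore gives
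$$S\big(M+q(\ell+1)R^2\big)\le\Phi(R)+e^{-q}S(M).\tag{4}$$

Let $M_j=2q(\ell+1)4^j$. We claim that $S(M_j)\le2\Phi(2^j)$ for all $j\ge0$. For $j=0$, we have $S(M_0)\le nm\le\Phi(1)$. For $j\ge1$, note that
$$M_j-M_{j-1}\ge q(\ell+1)4^j\qquad\text{and}\qquad\Phi(2^{j-1})\le2^{\ell+2}\Phi(2^j).$$
Since $S$ is non-increasing, (4) with $R=2^j$ gives
$$S(M_j)\le\Phi(2^j)+e^{-(\ell+3)}2^{\ell+3}\Phi(2^j)\le2\Phi(2^j).$$

For $M\ge M_0$, take the largest $j$ with $M_j\le M$, and put $R=2^j$. Then $S(M)\le2\Phi(R)$, $R^2>M/(4M_0)$ and $R^{-2-\ell/a}\le R^{-2p}$, which gives the lemma. For $M<M_0$, use $S(M)\le nm\le M_0^p\,nm/M^p$. ∎

### Proof of Theorem 6

Any $k\in U_i$ is covered by a best match for $k$. Each round therefore shrinks $U_i$, and the final graph is trap-free. Item 1 follows from Lemma 2. We also obtain $|\mathcal N_i|\le M+u_i(M)$ for every $M$.

For item 3, let $|Y|=m\ge1$ and put
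$$M=\big\lceil(n^a/m)^{1/(2a-1)}\big\rceil.$$
As $m\le n$ and $a\ge2$, we have $M\ge n^{1/3}$, so $m/M^3\le1$. We also have $n^a\le mM^{2a-1}$, which is equivalent to $n(m/M)^{1-1/a}\le mM$. Lemmas 3 and 5, with $p=3$, now give
$$\sum_{i\in Y}|\mathcal N_i|\le mM+C(2n+mM)=O\big(n+n^{a/(2a-1)}m^{(2a-2)/(2a-1)}\big).$$
Taking $m=n$ proves the last two bounds of item 2.

For an arbitrary kernel, the clique construction for $\ell=0$ in Lemma 4 needs no partition property. Run the induction of Lemma 5 with $Y=[n]$, $\ell=0$ and $\Phi(R)=n(1+n/R^2)$. It gives $S(M)=O(n+n^2/M)$. The choice $M=\lceil\sqrt n\rceil$ proves the first bound. ∎

### Proof of Theorem 7

**Step 1 (normal vectors).** Let $N=\lfloor(n/2)^{1/b}\rfloor$, so that $n/2^{b+1}\le N^b\le n/2$. By Bertrand's postulate, there is a prime $P$ with $2^{b+2}bM\le P\le2^{b+3}bM$. In particular,
$$N^bP\ge2bnM.\tag{5}$$

For $\tau\in\{0,\dots,P-1\}$, consider the integer vectors congruent modulo $P$ to a multiple of $(1,\tau,\dots,\tau^{b-1})$. They form a lattice of determinant $P^{b-1}$. By Minkowski's theorem, it contains a vector $v_\tau\ne0$ with $\|v_\tau\|_\infty\le P^{1-1/b}<P$. This vector is nonzero modulo $P$. By the Vandermonde determinant, any $b$ of the $v_\tau$ are linearly independent modulo $P$, and hence over $\mathbb R$.

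**Step 2 (incidences).** Let $\Gamma$ be a translate of the grid $[N]^b$. Let $\mathcal H$ consist of the hyperplanes that meet $\Gamma$ and are normal to some $v_\tau$. Every grid point lies on exactly $P$ of them. Two distinct grid points share at most $b-1$, since their difference is orthogonal to the normal of each shared hyperplane.

Each function $v_\tau^\top x$ takes at most $bNP^{1-1/b}$ values on $\Gamma$. Hence
$$|\mathcal H|\le L:=bNP^{2-1/b}.$$
Since $M\le c\,n^{(b-1)/(2b-1)}$, we have $L\le n/2$ when $c$ is small enough.

Create one *grid node* for each point of $\Gamma$, and $n-N^b$ *query nodes*. Assign each query node to a hyperplane of $\mathcal H$, so that every hyperplane receives at least $\mu=\lfloor n/(2L)\rfloor\ge n/(4L)$ of them.

**Step 3 (vectors).** We choose vectors for the nodes so that the following holds.

> $(*)$ Let $k$ be a query node of $H$, and let $i$ be a grid node on $H$. Every node at least as similar to $x_k$ as $i$ is either a grid node on $H$ or a query node of $H$.

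Take $\Gamma=\lambda z+[N]^b$, where $v_\tau^\top z\ne0$ for all $\tau$ and $\lambda$ is large. Each $H\in\mathcal H$ can then be written as $\{x:x^\top y_H=1\}$, with $y_H=v_\tau/(v_\tau^\top x')$ for any $x'\in H$. As $\lambda\to\infty$, we have $y_H\to0$, and $x^\top y_H\to1$ for every $x\in\Gamma$.

*(S1).* Grid nodes use their points of $\Gamma$, and the query nodes of $H$ use $y_H$. The similarity of $x$ to $y_H$ is at most zero, with equality exactly when $x\in H$ or $x=y_H$. For large $\lambda$, grid points have norm above 1 and query vectors have norm below 1. Thus no grid point equals $y_H$ and no query vector lies on $H$. This gives $(*)$.

*(S2).* Use $-y_H$ for the query nodes instead. For large $\lambda$, the inner product $\xi$ of any node with a query node is below $1/2$. In this range,
$$3\xi^2+2\xi^3=1-(1+\xi)^2(1-2\xi)\le1,$$
with equality only at $\xi=-1$. For a query node of $H$, this value occurs exactly at the grid nodes on $H$.

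*(S3).* Represent a grid point $x$ by the vector $\psi(x)$ of its $b(b+3)/2$ monomials of degree one and two, padded with zeros. Choose $w_H$ so that
$$w_H^\top\psi(x)=2x^\top y_H-(x^\top y_H)^2=1-(1-x^\top y_H)^2.$$
The query nodes of $H$ use $\varepsilon w_H$. For such a query, grid nodes on $H$ have similarity $\varepsilon$, other grid nodes have less, and query nodes have $O(\varepsilon^2)$. A small $\varepsilon>0$ gives $(*)$.

**Step 4 (removing ties).** For $i\ne j$, the difference $\operatorname{sim}(x_i,x_k)-\operatorname{sim}(x_j,x_k)$ is a nonzero polynomial in the coordinates of the dataset. To check this, assume by symmetry that $j\ne k$, and evaluate at $x_j=0$ and $x_i=x_k=(1,0,\dots,0)$. Tie-free datasets are therefore dense. Pass to one close enough to preserve every strict inequality between similarities. Property $(*)$ continues to hold, with incidences referring to the original grid.

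**Step 5 (counting traps).** Consider a graph with at most $nM$ edges, and a grid node $i$. By $(*)$ and Step 2, each out-neighbor improves on $i$ for the queries of at most $b-1$ of the $P$ hyperplanes through $i$. The number of pairs $(i,k)$ with no improving out-neighbor is therefore at least
$$\mu\big(N^bP-bnM\big)\ \ge\ \frac{\mu N^bP}{2}\ \ge\ \frac{nN^{b-1}}{8b\,P^{1-1/b}}\ \ge\ c_1n\Big(\frac nM\Big)^{1-1/b}.$$
Here we used (5), and $c_1>0$ depends only on $b$. At most $n$ of these pairs have $i=t_k$, and the others are traps. Since $n/M\ge1/c$, the traps make up at least half of the last quantity when $c$ is small. Requiring also $c\le c_1/2$ completes the proof. ∎

### Proof of Theorem 9

Let $J=2^\nu$. Identify $\mathbb R^J$ with the multilinear polynomials in $\nu$ variables, and let $\|v\|$ be the largest absolute value of a coefficient of $v$. Put
$$N=\big\lfloor(n/2)^{1/J}\big\rfloor,\qquad P=\big\lfloor n^{\eta(J)-1}/(6J)\big\rfloor,\qquad w=P^{-(1-1/J)},\qquad\Lambda=e(4\ln n)^\nu.$$
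For large $n$, we have $w<1$ and $N/w\le n$.

**Step 1 (small values are rare).** For $0<\gamma<1$ and $(\alpha_0,\alpha_1)\neq(0,0)$,
$$\int_0^1|\alpha_0+\alpha_1z|^{-\gamma}\,dz\le\frac4{1-\gamma}\max\{|\alpha_0|,|\alpha_1|\}^{-\gamma}.$$
Indeed, if $|\alpha_1|\le|\alpha_0|/2$, then $|\alpha_0+\alpha_1z|\ge|\alpha_0|/2$. Otherwise, factor out $\alpha_1$ and use $\int_0^1|z-z_0|^{-\gamma}dz\le2/(1-\gamma)$.

Apply this one variable at a time, each time keeping the coefficient polynomial that contains a largest coefficient of $v$. For $v\neq0$ and $z$ uniform in $[0,1]^\nu$, we get
$$\mathbb E\,|v(z)|^{-\gamma}\le\big(4/(1-\gamma)\big)^\nu\|v\|^{-\gamma}.$$
Take $\gamma=1-1/\ln n$. For $0<\|v\|\le N$, Markov's inequality gives $\Pr[\,|v(z)|\le w\,]\le\Lambda w/\|v\|$.

Draw $z_1,\dots,z_P$ independently, and let $Z_v=|\{\tau:|v(z_\tau)|\le w\}|$. By the Chernoff bound, $\Pr[Z_v\ge r]\le2^{-r}$ whenever $r\ge6\,\mathbb EZ_v$. There are at most $3^Jn$ integer vectors $v$ with $0<\|v\|\le N$. By a union bound, we can fix the $z_\tau$ so that all of these vectors satisfy
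$$Z_v\le6\Lambda Pw/\|v\|+2\log_2n.\tag{6}$$

**Step 2 (the dataset).** The grid nodes are the polynomials $f\in[N]^J$. They satisfy $1\le f(z_\tau)\le JN$. For $\tau\in[P]$ and $\theta\in w\mathbb Z$, the *slab* $(\tau,\theta)$ consists of the grid nodes with $|f(z_\tau)-\theta|\le w/2$. At most $3JNP/w\le n/2$ slabs are nonempty. Assign each of the remaining $n-N^J$ nodes to a nonempty slab as a query node, with at least one per slab.

Represent $f$ by the coefficients of $f$ and $f^2$, which take $2^\nu+3^\nu$ coordinates. Represent a query node of $(\tau,\theta)$ by a vector of norm $O(\varepsilon)$ whose inner product with every grid node $f$ is
$$\varepsilon\big(2\theta f(z_\tau)-f(z_\tau)^2\big)=\varepsilon\big(\theta^2-(f(z_\tau)-\theta)^2\big).$$
Since $\theta\ge1-w/2>w/2$, the members of the slab have positive similarity of order $\varepsilon$. They rank above all other grid nodes. For small $\varepsilon$, they also rank above all query nodes, whose similarities are $O(\varepsilon^2)$. Remove ties as in Step 4 of the previous proof.

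**Step 3 (counting edges).** For each pair $(f,\tau)$, fix a slab $(\tau,\theta)$ containing $f$ and one of its query nodes. Call the pair *exceptional* if $f$ is the target of that query node. A query node determines both $\tau$ and its target, so at most $n$ pairs are exceptional. Hence at least $N^J-2n/P=\Omega(n)$ grid nodes belong to at least $P/2$ non-exceptional pairs.

Let $f$ be such a node, with out-degree $D$ in a trap-free graph. For each non-exceptional $\tau$, it has an out-neighbor $f'\ne f$ in the chosen slab, so $|(f'-f)(z_\tau)|\le w$. The $i$-th shortest nonzero integer vector has norm at least $i^{1/J}/3$. The sum of $1/\|f'-f\|$ over the grid out-neighbors $f'$ is thus at most $6D^{1-1/J}$. By (6),
$$\frac P2\le\sum_{f'}Z_{f'-f}\le36\Lambda P\Big(\frac DP\Big)^{1-1/J}+2D\log_2n.$$
One of the two terms on the right is at least $P/4$. As $J\ge2$, it follows that
$$D\ge\min\Big\{\frac{P}{(144\Lambda)^2},\ \frac{P}{8\log_2n}\Big\}=\Omega\Big(\frac{P}{\log^{2\nu}n}\Big).$$
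Summing over the $\Omega(n)$ nodes $f$ proves the theorem. ∎
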